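# A Symmetry Proof of the Thrun–Schwartz Failure Bound for Q-Learning

Claude

*Autonomous unpublished manuscript*

When Q-Learning reads its values from a noisy function approximator, the maximization in its update rule pushes those values upward. Thrun and Schwartz determined how much noise it takes for this effect to reverse the order of the values along an optimal path, whatever the discount factor. Their proof integrates the density of a maximum and then optimizes a polynomial by differentiation. In this paper we obtain both steps from one observation: among independent uniform numbers, each is equally likely to be the largest. The resulting proof takes a few lines, gives the exact constant, and uses no calculus, induction, or inequality between means. The other theoretical results of Thrun and Schwartz follow along the way.

## 1 Introduction

Q-Learning [10] improves the estimated value of an action by consulting the best estimate at the next state. If the estimates are noisy, the best-looking one tends to be too high. Thrun and Schwartz [7] quantified this bias for uniform noise and deduced conditions under which learning is expected to fail. Their central result, Theorem 2, bounds the tolerable approximation error in terms of the number of actions and the distance to the goal alone.

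Later work has concentrated on the bias itself. Van Hasselt, Guez and Silver [8] rederive its size by differentiating the distribution function of the maximum and integrating against the resulting density. Lan et al. [4] extend the formula to several estimators by means of order statistics. Anschel et al. [1] use it to motivate variance reduction, and Ren et al. [6] study fixed points under the same kind of noise. We know of no published proof of the failure bound other than the original. Its two steps do have separate textbook shortcuts. The mean of a maximum can be found by drawing one extra point, an idea associated with Bayes' table [3], and the polynomial can be maximized by the inequality of arithmetic and geometric means (AM–GM) [5]. This combination is the simplest proof that we can assemble from standard material, and we take it as the one to improve upon.

Our observation is that the second tool is unnecessary. Once the extra point has been drawn, the sharp polynomial bound follows from the fact that this point lies either below the maximum of the others or above it. The devices involved are classical. The symmetry is the dissection of a cube into congruent pyramids [2], and the case distinction is the covering of a box familiar from geometric proofs of Young's inequality [11] and of AM–GM. What we contribute is their arrangement into a single argument for the whole theorem.

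Sections 2 and 3 state the model and the results, keeping the theorem numbers of [7]. Section 4 evaluates the bound, and Section 5 compares the proofs. Complete proofs are in the Appendix and rely on none of the cited works.

## 2 The Overestimation in a Single Update

Suppose that action $a$ in state $s$ yields reward $r_s^a$ and leads to a state $s'$ with $n\ge 2$ actions. For a discount factor $0<\gamma<1$, Q-Learning performs the update

$$Q(s,a)\;\longleftarrow\; r_s^a+\gamma\max_{\hat a}Q(s',\hat a). \tag{1}$$

In the model of [7], the approximator returns $Q^{\rm target}(s',\hat a)+Y_{\hat a}$ in place of the intended value $Q^{\rm target}(s',\hat a)$. The errors $Y_{\hat a}$ are independent and uniform on $[-\varepsilon,\varepsilon]$, where $\varepsilon>0$. They shift the result of the update by

$$Z_s\;=\;\gamma\Big(\max_{\hat a}\big(Q^{\rm target}(s',\hat a)+Y_{\hat a}\big)-\max_{\hat a}Q^{\rm target}(s',\hat a)\Big). \tag{2}$$

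The analysis rests on the following statement. Its two parts are read off from the same pair of probabilities.

**Lemma.** *Let $M$ be the largest of $k\ge1$ independent uniform numbers in $[0,1]$, and let $\mu=\frac{k}{k+1}$. Then*

$$\text{(a)}\quad E[M]=\mu,\qquad\qquad \text{(b)}\quad \gamma^k-\gamma^{k+1}\;\le\;\mu^k(1-\mu)\;=\;\frac{k^k}{(k+1)^{k+1}}\quad\text{for all }\gamma\in[0,1].$$

Part (b) will limit the gap that discounting can create between neighboring values. Part (a) measures the bias that this gap has to absorb.

**Corollary.** *Put $c=\varepsilon\frac{n-1}{n+1}$. Then $0\le E[Z_s]\le\gamma c$. The upper bound is attained when the $n$ target values at $s'$ are equal.*

This contains both the Lemma and the Corollary of [7].

## 3 Bounds for Expected Failure

As in [7], transitions are deterministic, and the only reward is a payment of 1 on entering a goal state. Let $\langle s_i,a_i\rangle$, $0\le i\le L$, be an optimal path whose last action $a_L$ enters the goal, with $L\ge1$. The correct values $\gamma^{L-i}$ increase along this path. Write $q_i=E[Q(s_i,a_i)]$ for the expected learned values. Q-Learning is said to be *expected to fail* if these violate the condition

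$$q_0\le q_1\le\dots\le q_L. \tag{3}$$

This is the criterion used in the proofs of [7]. There, as here, the theorems concern the order of the expected values, in two worst-case scenarios.

**Case 1.** Every update before the final step suffers the largest expected overestimation allowed by the Corollary. Thus $q_L=1$ and $q_i=\gamma(q_{i+1}+c)$ for $i<L$.

**Theorem 1.** *In Case 1, expected failure occurs exactly when $\gamma>\frac1{1+c}$.*

**Case 2.** The values from $s_1$ onward are correct, so that $q_i=\gamma^{L-i}$ for $i\ge1$. The update at $s_0$ suffers the largest expected overestimation, as it does when the actions at $s_1$ are tied. Then $q_0=\gamma^L+\gamma c$, and (3) holds if and only if

$$\gamma^{L-1}-\gamma^L\;\ge\;\gamma c. \tag{4}$$

The main theorem says when no discount factor meets this requirement. We use the convention $0^0=1$.

**Theorem 2.** *In Case 2, let $L\ge2$ and suppose that*

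$$\varepsilon\;>\;\frac{n+1}{n-1}\cdot\frac{(L-2)^{L-2}}{(L-1)^{L-1}}. \tag{5}$$

*Then expected failure occurs for every $\gamma\in(0,1)$. Conversely, if $L\ge3$ and (5) does not hold, then the choice $\gamma=\frac{L-2}{L-1}$ satisfies (3).*

For a given discount factor, the criterion is the negation of (4).

**Theorem 3.** *In Case 2, expected failure occurs exactly when $\gamma^{L-1}-\gamma^L<\gamma c$.*

## 4 Numerical Results

The threshold in (5) is identical to that of [7]. It equals $.12991\ldots$ for $n=2$, $L=10$, and $.00943\ldots$ for $n=5$, $L=60$, in agreement with Table 1 of that paper. For fixed $n$ and large $L$ it is asymptotic to $\frac{n+1}{n-1}\cdot\frac1{eL}$, so the approximation $1/L$ given there indicates only the order of magnitude.

As an example of sharpness, take $n=5$ and $\varepsilon=.05$, so that $c=.0333\ldots$. The bound in part (b) of the Lemma, with $k=L-2$, is about $.0350$ for $L=12$ and $.0320$ for $L=13$. Hence $\gamma=10/11$ preserves the order of the values when $L=12$, while no discount factor does so when $L=13$.

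## 5 Discussion

We have derived the failure bound, with its exact constant, from one symmetry and one inclusion of events. The earlier arguments are elementary too, and the simplification consists in removing the following steps.

- *No density is computed.* The proofs in [7, 8] find the density of the maximum and integrate against it. Here the mean is the case $t=1$ of Eq. (6) below. This saving is shared with the textbook argument by an extra point.

- *No separate optimization is needed.* The proof in [7] differentiates, locates a critical point, and argues that it is a maximum. The textbook alternative invokes AM–GM for $k+1$ suitably scaled numbers, which leaves the work to the induction or convexity argument behind that inequality. Here the required instance is proved outright by one line that reuses Eq. (6).

- *No recursion is solved.* Theorem 1 is proved in [7] through a closed form for $q_i$. The last step of the path already decides the matter, in line with the remark in [7] that Theorem 1 corresponds to $L=1$ in Theorem 3.

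The argument also connects the two factors in (5). Both come from the probability $\mu$ that an extra point is not the largest. For $k=n$ this probability is the expected maximum of the rescaled errors, and for $k=L-2$ it is the most tolerant discount factor. The same double role of $k/(k+1)$ is known from first-price auctions with uniform values [9].

## Appendix: Proofs

**Lemma.** Draw one more independent uniform number $U$ in $[0,1]$. For $t\in[0,1]$, all $k+1$ numbers are at most $t$ with probability $t^{k+1}$. On this event each is equally likely to be the largest, and ties have probability zero. Hence

$$P[U\le M\le t]=\mu\,t^{k+1},\qquad P[M\le U\le t]=(1-\mu)\,t^{k+1}. \tag{6}$$

(a) Since $P[U\le M\mid M]=M$, taking $t=1$ gives $E[M]=P[U\le M]=\mu$.

(b) If $M\le\gamma$ and $U\le\mu$, then $U\le M\le\gamma$ or $M\le U\le\mu$. Taking probabilities,

$$\gamma^k\mu\;\overset{(6)}{\le}\;\mu\,\gamma^{k+1}+(1-\mu)\,\mu^{k+1}.$$

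Now divide by $\mu$. □

**Corollary.** If $a^*$ has the largest target value at $s'$, then (2) gives $\gamma Y_{a^*}\le Z_s\le\gamma\max_{\hat a}Y_{\hat a}$, with equality on the right when all target values agree. We have $E[Y_{a^*}]=0$. Rescaling part (a) of the Lemma from $[0,1]$ to $[-\varepsilon,\varepsilon]$, with $k=n$, gives $E[\max_{\hat a}Y_{\hat a}]=\varepsilon\big(\frac{2n}{n+1}-1\big)=c$. □

**Theorem 1.** The last difference is $q_{L-1}-q_L=\gamma(1+c)-1$. All earlier differences have the same sign, because $q_{i-1}-q_i=\gamma(q_i-q_{i+1})$ for $0<i<L$. □

**Theorem 2.** Put $k=L-2$. Then

$$\gamma^k-\gamma^{k+1}\;\le\;\frac{k^k}{(k+1)^{k+1}}\;\overset{(5)}{<}\;c,$$

where the first inequality is part (b) of the Lemma if $k\ge1$, and reads $1-\gamma\le1$ if $k=0$. Multiplying by $\gamma$ shows that (4) is violated.

For the converse, let $k\ge1$ and $\gamma=\frac{k}{k+1}$. The first inequality is then an equality, so (4) holds whenever (5) does not. □

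**Theorem 3.** In Case 2 we have $q_1\le\dots\le q_L$. So (3) is violated exactly when $q_0=\gamma^L+\gamma c$ exceeds $q_1=\gamma^{L-1}$. □
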